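# Exact Search for Global Optimal Penalized Dosage Trees in Smooth Populations, Without Margin Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-based dynamic treatment regimes are usually fitted by greedy or local search, because the known running-time bounds for exact search have an exponent that grows with the size of the trees. We determine how this exponent depends on the smoothness of the population. Consider regimes with at most $d$ splits over all stages and a fixed positive penalty per split, with $d$ and the numbers of stages and covariates fixed. Suppose that $n$ independent patients have continuous covariates with density bounded above and below, and bounded, noisy effect curves that are piecewise polynomial in the doses. If the cumulative mean reward has $\beta$ bounded derivatives in each covariate, our algorithm returns the exact empirical optimum, jointly over stages, with high probability and in expected time $n^{\max(1,\,d/(2\beta))}$ up to logarithmic factors. The population optimum need not be unique, and no margin or curvature condition is imposed. For $\beta\ge3$ and $d>2\beta$, a smaller exponent over this class would give an exponential improvement on exhaustive search for MAX-3-SAT. The main tool is a bound showing that outcome noise confines all near-optimal trees to a few small clusters. We apply the result to doubly robust dose finding at one stage and to sequentially randomized trials.

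## 1 Introduction

A dynamic treatment regime (DTR) prescribes a dose at each visit from the information available at that visit. When each prescription is given by a small decision tree, a clinician can read and audit the whole regime. Fitting such a regime is difficult because splits interact. A split may be useful only in combination with another one, lower in the same tree or at a later stage.

Wang and Wang (2023) posed the problem of finding the global optimal dosage tree. Their method, GoDoTree, estimates a doubly robust effect curve for each patient and maximizes the sum of these curves over trees. It uses an annealed version of tree alternating optimization (Carreira-Perpiñán and Tavallali, 2018) and handles stages by backward induction. In simulations it recovers interactions that greedy methods miss, but the search is not proved to reach the global optimum.

Exact methods form a second line of work. With continuous covariates, exhaustive recursion for one tree of height $h$ takes time of order $n^h$ (Zhou, Athey and Wager, 2023). Branch-and-bound methods are much faster in experiments (Mazumder, Meng and Wang, 2022; Brita, van der Linden and Demirović, 2025; Cussens et al., 2025). To our knowledge, their guarantees do not remove the growth of the exponent. Joint optimization over stages multiplies the search spaces (Sakaguchi, 2024). Statistical theory for optimal trees, such as Xu, Ghosh and Tan (2026), takes the exact optimizer as given.

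Two challenges arise when one tries to exploit the fact that the data are a random sample. First, many different trees may be equally good in the population. One then cannot restrict the search to the neighborhood of a single tree. Second, the empirical objective is a step function of the thresholds. Smoothness of the population helps to approximate its maximum within sampling error, but a polynomial fraction of all trees, or even a constant fraction, can lie within that error.

We show that noise in the outcomes overcomes both challenges. Our assumptions, stated in Section 2, are a bounded covariate density, bounded and noisy effect curves, and a positive penalty per split. For a fixed penalty and a fixed space of curves, the results are as follows.

1. The thresholds of all regimes within $\varepsilon\ge(\log n)/n$ of the empirical optimum lie in a few cubes of side $n\varepsilon^2$, in expectation and up to logarithms (Theorem 3.1). This needs no smoothness in the covariates.
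2. If the cumulative mean reward has $\beta$ derivatives, the exact optimum with at most $d$ splits is found with high probability in expected time $n^{\max(1,d/(2\beta))}$, up to logarithms (Theorem 3.3). The time is nearly linear once $\beta\ge d/2$, uniformly over the smoothness class.
3. For $\beta\ge3$ and $d>2\beta$, this exponent is optimal unless MAX-3-SAT on $k$ variables can be solved in time $(2-\gamma)^k$ for some $\gamma>0$. This holds with $d$ covariates, both for one tree and for $d$ stages with one split each (Theorem 4.1).

Several ingredients have precedents. That random weights separate an optimum from its competitors is the isolation principle of Mulmuley, Vazirani and Vazirani (1987) and Beier and Vöcking (2006). Those results concern the gap to the second-best solution, whereas we need a count at every scale. Grill, Valko and Munos (2018) count near-optimal intervals in order to maximize a one-dimensional Brownian path. Piecewise polynomial interpolation is the classical way to maximize a smooth function approximately (Novak, 1988). Our lower bound uses the grouping of variables of Williams (2005), and is related to worst-case hardness for maximum-weight boxes (Backurs, Dikkala and Tzamos, 2016).

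Section 2 defines the objective. Section 3 presents the search algorithm, and Section 4 the lower bound. Section 5 constructs effect curves from observational and trial data, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Individual Level Effect Curves and the Tree Objective

### 2.1 Tree regimes

Let $X\in[0,1]^p$ collect the covariates of all $T$ stages. The dose set $\mathcal A$ is $[0,1]$ or a fixed finite subset of it.

A *regime* $z$ consists of $T$ binary trees with $|z|\le d$ internal nodes in total. Tree $t$ may split only on covariates available at stage $t$, and a height limit may be imposed. An internal node $v$ sends $x$ to the left if $x_{j(v)}\le\tau_v$, where $\tau_v\in[0,1]$. Each leaf carries a dose in $\mathcal A$. The *architecture* of $z$ is its list of tree shapes and splitting covariates.

Write $g_z(x)\in\mathcal A^T$ for the prescribed doses. The cube is partitioned into at most $2^d$ boxes on which $g_z$ is constant.

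Patient $i$ has a record $Z_i$, which determines the covariates $X_i$ and an effect curve $\theta_i$. The curves belong to the space $\mathcal V$ of continuous functions on $[0,1]^T$ that are polynomial, of degree at most $r$ in each dose, on each cube of the grid of side $1/m$. We call the $m$ intervals of this grid *dose bins*. A curve is stored by its values at the $(rm+1)^T$ equally spaced *dose nodes*.

The objective is

$$
L_n(z)=\frac1n\sum_{i=1}^n\theta_i\{g_z(X_i)\}-\lambda|z| .
$$

This is the sum of effect curves used by Wang and Wang (2023), extended to several stages. The usual complexity penalty (Breiman et al., 1984; Hu, Rudin and Seltzer, 2019) takes the place of their pruning step.

Throughout,

$$
\ell=\log n,\qquad B=m^T\le\sqrt n,\qquad n^{-1/8}\le\lambda\le1,\qquad \Lambda=\ell/\lambda .
$$

The main case is that of fixed $m$ and $\lambda$.

### 2.2 Assumptions

Let $K\ge1$ be a constant and $\beta\ge1$ an integer. The law of the records may depend on $n$.

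**(A1) Sampling.** The records are independent and identically distributed, and $X$ has a density with values in $[1/K,K]$. For all $a\in[0,1]^T$,

$$
|\theta(a)|\le KB,\qquad \mathbb E\{\theta(a)^2\mid X\}\le KB,\qquad \mathbb E\{\theta(a)\mid X=x\}=\mu(x,a)+e(x,a).
$$

Here $|\mu|\le K$, the function $\mu(x,\cdot)$ is $K$-Lipschitz, and $|e|\le K\sqrt{B/n}$.

**(A2) Noise.** For each $a^\circ\in\mathcal A^T$ there is a function $\varphi_{a^\circ}(Z)$, with $|\varphi_{a^\circ}|\le K$ and $\mathbb E(\varphi_{a^\circ}\mid X)=0$, such that

$$
\mathbb E\{\varphi_{a^\circ}\,\theta(a)\mid X\}+|a-a^\circ|^2
$$

does not depend on $a\in\mathcal A^T$.

**(A3) Smoothness.** Define the *cumulative mean reward*

$$
\Psi(y,a)=\mathbb E\big[\mu(X,a)\mathbf 1\{X\le y\}\big],
$$

where the inequality is coordinatewise. For each $j$, the derivative $\partial^{\beta-1}\Psi/\partial y_j^{\beta-1}$ exists and is $K$-Lipschitz in $y_j$.

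Assumption (A2) says that reweighting the noise can bend the mean curve toward any chosen dose. For the curves of Section 5, it follows from a lower bound on the conditional variance of the outcome. Assumption (A3) holds if the product of $\mu$ and the covariate density has $\beta-1$ bounded derivatives in $x$. None of the assumptions concerns the set of optimal regimes.

Constants $C$ may change from line to line. They depend only on $p,T,d,r,\beta,K,\mathcal A$, and on $q$ when a probability $n^{-q}$ is specified. All statements are for $n$ larger than such a constant.

## 3 Exact Global Tree Search

### 3.1 The number of near-optimal regimes

For $\delta=1,\frac12,\frac14,\dots$, a *$\delta$-cell* is a set of regimes obtained by fixing an architecture and confining each threshold to a closed dyadic interval of length $\delta$. The doses are unrestricted. There are at most $C\delta^{-d}$ such cells.

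Call $z$ *$\varepsilon$-optimal* if $L_n(z)\ge\max L_n-\varepsilon$. Let $N(\varepsilon,\delta)$ be the number of $\delta$-cells that contain an $\varepsilon$-optimal regime.

**Theorem 3.1 (Isolation at Every Scale).** *Under (A1) and (A2), for every $\varepsilon\ge B\ell/n$ and every $\delta$,*

$$
\mathbb E\,N(\varepsilon,\delta)\le\Lambda^C\left(1+\frac{n\varepsilon^2}{\delta}\right)^d .
$$

The idea is to redraw the outcomes of a few patients close to the boundaries of a near-optimal regime, in a way that favors it. Every maximizer must then have splits near those boundaries. The alteration is too small to be detected statistically, so this event was already comparably likely without it. Since a maximizer has only $d$ splits, few sets of boundaries can be near-optimal.

### 3.2 The interpolated objective

Let

$$
\Psi_n(y,a)=\frac1n\sum_{i=1}^n\theta_i(a)\mathbf 1\{X_i\le y\}.
$$

By inclusion and exclusion, $L_n(z)+\lambda|z|$ is a signed sum of at most $2^{d+p}$ values of $\Psi_n$, taken at the corners of the boxes of $z$.

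On each cube of the $\delta$-grid in $[0,1]^p$, let $I_\delta\Psi_n(\cdot,a)$ be the tensor Lagrange interpolant at $\beta+1$ equally spaced nodes per coordinate, endpoints included. Define $L_n^\delta$ by replacing $\Psi_n$ with $I_\delta\Psi_n$ in the signed sum. Put

$$
\varepsilon(\delta)=\ell\left\{\delta^\beta+\sqrt{B\delta/n}\right\}.
$$

**Lemma 3.2 (Interpolation Error).** *Assume (A1) and (A3), and fix $q$. With probability at least $1-n^{-q}$, we have $\sup_z|L_n(z)-L_n^\delta(z)|\le\varepsilon(\delta)$ for all dyadic $\delta\ge B\ell/n$.*

### 3.3 The algorithm

We count arithmetic operations and comparisons, and use two classical tools.

*Range sums.* For $n$ weighted points in $\mathbb R^p$, after $O(n\ell^p)$ preprocessing, the total weight in any orthant $\{x\le y\}$ can be found in time $O(\ell^p)$ (Bentley, 1980).

*Quantifier elimination.* A fixed first-order formula over the reals is equivalent to a fixed quantifier-free formula in its free variables (the Tarski–Seidenberg theorem; see Basu, Pollack and Roy, 2006). It can therefore be evaluated in $O(1)$ operations.

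Fix a cell and a dose bin for each leaf. Each coordinate of a corner is $0$, $1$ or a threshold, so only a bounded number of grid cubes is involved. Thus $L_n^\delta$ is described by a formula of bounded length, whose coefficients come from a bounded number of range sums. Two maxima of such functions can be compared exactly, with any given offset, in $O(1)$ operations. There are at most $m^{d+T}$ choices of bins, so processing a cell costs $Cm^{d+T}\ell^p$.

The same method maximizes $L_n$ over the doses when the thresholds are fixed. The maximizing doses are returned through a defining formula, from which each further digit costs $O(1)$ operations.

> **Algorithm 1: Multilevel tree search**
>
> 1. Build a range-sum structure for $\Psi_n(\cdot,a)$ at every dose node $a$. Set $\delta=1$ and list all $1$-cells.
> 2. For each listed cell $Q$, let $U(Q)=\max_{z\in Q}L_n^\delta(z)$. Keep the cells with $U(Q)\ge\max_{Q'}U(Q')-2\varepsilon(\delta)$, where $Q'$ ranges over the list.
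> 3. If $\delta\ge2B\ell/n$, replace the list by the $\delta/2$-subcells of the kept cells, halve $\delta$, and return to step 2.
> 4. In each kept cell, let every threshold range over the left endpoint of its interval and the sample values in that interval. Maximize $L_n$ over the doses for each choice. Return the best regime found.

**Theorem 3.3 (Global Optimality and Running Time).** *Assume (A1)–(A3), and fix $q$. With probability at least $1-n^{-q}$, Algorithm 1 returns an exact maximizer of $L_n$. Its expected running time is at most*

$$
\Lambda^C\,m^T\left\{n+m^d\,n^{d/(2\beta)}+m^{(2T+1)d}\right\}.\tag{1}
$$

*In particular, for fixed $m$ and $\lambda$, it is $O\{n^{\max(1,\,d/(2\beta))}\log^Cn\}$.*

The algorithm uses $\beta$ but not $K$. The covariates enter only through comparisons, and the other numbers enter through sums and fixed formulas. Counting bit operations therefore adds only logarithmic factors when the curve values have $O(\log n)$ digits.

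## 4 A Matching Lower Bound

Take $p=d$, $m=1$, $r=2$ and $\mathcal A=[0,1]$. We consider two classes of regimes:

* **(a)** one stage, with no height limit;
* **(b)** $T=d$ stages with trees of height at most one, where covariate $t$ is available at stage $t$.

Algorithms in this section are randomized, are charged for bit operations, and read digits of the covariates on demand. They report thresholds by their ranks in the sample.

**Theorem 4.1 (Optimality of the Exponent).** *Let $\beta\ge3$ and $d\ge3$. There are constants $K$ and $\lambda_0>0$ such that the following holds in either class, for every fixed $\lambda\in(0,\lambda_0]$ and every $\alpha\ge1$. Suppose that an algorithm finds the splits of a maximizer of $L_n$ with probability at least $2/3$, in expected time $O(n^\alpha)$, uniformly over laws satisfying (A1)–(A3). Then MAX-3-SAT on $k$ variables can be solved with bounded error in time*

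$$
2^{(2\alpha\beta/d)\,k}\,\mathrm{poly}(k).
$$

The hypothesis that MAX-3-SAT requires time $2^{(1-o(1))k}$ is used in fine-grained complexity (see Lincoln, Vassilevska Williams and Williams, 2018). Under its randomized form, the exponent in Theorem 3.3 is optimal whenever $\beta\ge3$ and $d>2\beta$. Under the weaker randomized exponential time hypothesis (Impagliazzo and Paturi, 2001), it is optimal up to an absolute constant factor.

The hard populations have uniform covariates and mean curves with $\beta-3$ bounded derivatives in $x$. One may prefer to measure smoothness by the number $s$ of derivatives of the mean curve times the density. Under the MAX-3-SAT hypothesis, the best exponent then lies between $\max\{1,d/(2s+6)\}$ and $\max\{1,d/(2s+2)\}$.

## 5 Optimal Dose Finding From Observational and Trial Data

Let $Z=(X,A,Y)$, where $A\in[0,1]^T$ contains the doses received and $Y$ is the final outcome. Write $f$ for the density of $(X,A)$ and for its marginals and conditionals. Let $\mu_0$ and $\sigma^2$ be the conditional mean and variance of $Y$ given $(X,A)$. Let $\pi(a\mid x)$ be the product of the $T$ stagewise propensity densities.

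Under consistency and no unmeasured confounding, the g-formula (Robins, 1986) gives the value of a regime as

$$
V(z)=\int\nu\{x,g_z(x)\}\,dx,\qquad \nu(x,a)=\frac{\mu_0(x,a)f(x,a)}{\pi(a\mid x)} .
$$

We smooth in the dose with bandwidth $1/m$. Take $r\ge3$, and let $h_0,\dots,h_m$ be the piecewise linear hat functions on the dose grid. Let $\Pi_l(a,u)$ be the kernel of the $L^2$ projection onto polynomials of degree at most $r-1$ on the support of $h_l$, extended by zero. Set

$$
\mathcal K(a,u)=\prod_{t=1}^T\sum_{l=0}^m h_l(a_t)\Pi_l(a_t,u_t).
$$

Given working models $\hat\mu$ and $\hat\pi$, define

$$
\theta_i(a)=\int\mathcal K(a,u)\hat\mu(X_i,u)\,du+\mathcal K(a,A_i)\frac{Y_i-\hat\mu(X_i,A_i)}{\hat\pi(A_i\mid X_i)} .\tag{2}
$$

Apart from the choice of kernel, these are the scores of Kallus and Zhou (2018) and Kallus and Uehara (2020).

**Theorem 5.1 (Exact Search With Estimated Curves).** *Suppose that, for a constant $K_0$, we have $1/K_0\le f(x,a)\le K_0$, $|Y|\le K_0$ and $\sigma^2\ge1/K_0$. Suppose also that $\nu$ is $K_0$-Lipschitz in $a$, and that $\int_{x\le y}\nu(x,a)\,dx$ satisfies the condition in (A3) with constant $K_0$. Assume one of the following.*

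*(i) There is one stage. The working models are fitted on independent data and held fixed, with $|\hat\mu|\le K_0$, $1/K_0\le\hat\pi\le K_0$ and*

$$
\sup_{x,a}\,|\hat\pi-\pi|\,|\hat\mu-\mu_0|\le K_0\sqrt{m/n}.
$$

*(ii) There are $T$ stages with known propensities, and $\hat\pi=\pi$, $\hat\mu=0$.*

*Then the curves (2) satisfy (A1)–(A3), with $K$ depending only on $K_0$, $r$ and $T$, and Theorem 3.3 applies. If in addition $\nu$ has an $s$th derivative bounded by $K_0$ in each dose, where $1\le s\le r$, then with probability at least $1-n^{-q}$ the output $\hat z$ satisfies*

$$
V(\hat z)-\lambda|\hat z|\ \ge\ \sup_z\{V(z)-\lambda|z|\}-C\left\{m^{-s}+\sqrt{m^T\ell/n}\right\}.
$$

The product condition in (i) has the same order as the one Wang and Wang (2023) use for asymptotic normality. Here double robustness also has a computational role. The working models may be discontinuous in the covariates, as tree ensembles are, and the objective is still smooth up to sampling error.

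The bandwidth may shrink at its usual rate. Suppose that $\lambda$ is fixed, $\beta\ge d$, $2s+T\ge(2T+1)d$ and $m\asymp n^{1/(2s+T)}$. Then (1) is at most $nm^T\log^Cn$, which is nearly linear in the size of the table of curves.

## 6 Discussion

For penalized trees with noisy outcomes, the cost of exact optimization is governed by the ratio of the number of splits to the smoothness of the population. Ties and flat regions in the population objective do not increase the exponent. The proof of Theorem 4.1 uses the optimal value only to within sampling error. Under the MAX-3-SAT hypothesis, exact and statistically accurate optimization therefore have the same exponent in that setting.

This is a complexity result. Its constants and powers of $\log n$ are large, and we do not claim that Algorithm 1 competes with existing software. Its output is exact with high probability and comes without a deterministic certificate. For one shallow tree and small $\beta$, exhaustive recursion can have the smaller exponent.

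The penalty is essential to our proof. It may tend to zero as $n^{-o(1)}$ without changing the exponent, but $\lambda=0$ is not covered. Mean curves with jumps in the covariates generally satisfy (A3) only with $\beta=1$. We have not treated discrete covariates, splits on earlier doses, or estimated propensities at several stages. The neighborhood-averaged curves of GoDoTree are dependent across patients, which is why we use (2) in their place.

## Appendix: Proofs

### A.1 A uniform deviation bound

Write $\mathbb P_n$ for the sample average. A *strip* is a set $\{x:(k-1)/n<x_j\le k/n\}$.

**Lemma A.1.** *Let $(X_i,\xi_i)$ be independent and identically distributed, with $X$ as in (A1) and $\xi\in\mathcal V$. Suppose that $|\xi|\le2KB$ and $\mathbb E\{\xi(a)^2\mid X\}\le6KB\,\omega(X)$ for all $a$. With probability at least $1-n^{-q}$, every strip contains at most $C\ell$ patients, and for all boxes $R$ and all $a$,*

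$$
\big|(\mathbb P_n-\mathbb E)\,\xi(a)\mathbf 1_R(X)\big|\le C\left\{\Big(\frac{B\ell}{n}\int_R\omega\Big)^{1/2}+\frac{B\ell}{n}\right\}.
$$

*Proof.* The count in a strip is binomial with mean at most $K$, so the first claim follows from Chernoff's bound.

For the second, the expression inside the absolute value belongs to $\mathcal V$ as a function of $a$. Its supremum norm is at most $C$ times its largest absolute value at a dose node. There are polynomially many dose nodes and polynomially many boxes with corners on the $1/n$-grid. Bernstein's inequality and a union bound give the claim for all of these.

Any other box contains a grid box, possibly empty, whose complement in it lies in $2p$ strips. That complement contributes at most $CB\ell/n$. ∎

Let $L(z)=\mathbb E\,\mu\{X,g_z(X)\}-\lambda|z|$. Taking $\xi=\theta$ and $\omega=1$, and using the bound on $e$, we obtain with probability at least $1-n^{-q}$

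$$
\sup_z|L_n(z)-L(z)|\le C\sqrt{B\ell/n}.\tag{3}
$$

### A.2 Splits of good regimes change the dose

Let $\mathcal Z=\{z:L(z)\ge\sup L-\lambda/2\}$ and $c_0=1/(2K^2)$. For a node $v$, write $x=(s,u)$, where $s=x_{j(v)}$ and $u$ contains the other coordinates.

**Lemma A.2.** *Let $z\in\mathcal Z$, and let $v$ be one of its internal nodes. Then $c_0\lambda\le\tau_v\le1-c_0\lambda$, and for $0<s<c_0\lambda$,*

$$
\int\big|g_z(\tau_v-s,u)-g_z(\tau_v+s,u)\big|\,du\ge c_0\lambda .
$$

*Proof.* If $z'$ has fewer splits than $z$, its unpenalized population value is smaller than that of $z$ by at least $\lambda/2$. By (A1),

$$
\int|g_z-g_{z'}|\,dx\ge c_0\lambda.\tag{4}
$$

A leaf other than a root can be removed by replacing its parent with the sibling subtree. This changes $g_z$ only on that leaf, and by at most one. Hence every leaf has volume at least $c_0\lambda$, and all its sides have length at least $c_0\lambda$. This gives the first claim.

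Consider the face along which $v$ divides its box. For almost every $u$ on this face, one leaf of each subtree of $v$ touches $(\tau_v,u)$. Let $J(u)$ be the absolute difference of their doses. Both leaves extend at least $c_0\lambda$ from the face, so it suffices to show that $\int J\,du\ge c_0\lambda$.

Increase $\tau_v$ to the smallest upper endpoint, in coordinate $j(v)$, among the right-hand leaves touching the face. All thresholds on this coordinate in the left subtree are below the original $\tau_v$, because no leaf is empty. A transferred point $(s,u)$ therefore moves from the right-hand leaf touching the face at $u$ to the left-hand one. The rule changes by at most $\int J\,du$ in $L^1$.

One leaf is now empty and can be removed without further change. Apply (4) to the resulting regime. ∎

### A.3 Proof of Theorem 3.1

Take $q=2d+T$. For a constant $C_1\ge1$ to be chosen in Step 3, put

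$$
M=C_1\varepsilon\lambda^{-4},\qquad w=n\ell M^2,\qquad\kappa=M/w,\qquad\eta=\frac{c_0^2\lambda^2}{16K^2dT}.
$$

Since $nM\ge\ell$,

$$
w\ge1/n,\qquad\kappa\le\ell^{-2},\qquad n\kappa^2w=1/\ell,\qquad w\le\Lambda^Cn\varepsilon^2.\tag{5}
$$

If $w\ge c_0\lambda$, then $1/\delta\le\Lambda^Cn\varepsilon^2/\delta$, and the theorem follows by counting all cells. Assume from now on that $w<c_0\lambda$. Then $\varepsilon\le M\le n^{-1/2}$. Recall that $B\le\sqrt n$ and $\lambda\ge n^{-1/8}$. By (3), all $\varepsilon$-optimal regimes belong to $\mathcal Z$ with probability at least $1-n^{-q}$.

**Step 1: blocks.** For each architecture, partition the range of every threshold into intervals of length $\eta w$, and the range of every dose into intervals of length $\eta$. The last interval may be shorter. Call the resulting sets of regimes *blocks*. There are at most $C(\eta w)^{-d}\eta^{-d-T}\le n^q$ of them. A block is *occupied* if it contains an $\varepsilon$-optimal regime.

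For each block $H$ meeting $\mathcal Z$, fix a nonrandom regime $z^\circ\in H\cap\mathcal Z$, with thresholds $\tau_v^\circ$ and rule $g^\circ$. Say that a regime of any architecture *matches* $H$ if, for every internal node $v$ of $z^\circ$, it has a split on covariate $j(v)$ with threshold within $w$ of $\tau_v^\circ$.

A given regime has at most $d$ thresholds. A block that it matches has at most $C/\eta$ possible intervals for each threshold and each dose. Therefore

$$
\text{each regime matches at most }C\eta^{-2d-T}\text{ blocks.}\tag{6}
$$

Let $E_H$ be the event that every maximizer of the empirical objective matches $H$. We will prove that

$$
\Pr(H\text{ is occupied})\le C\Pr(E_H)+2n^{-q}.\tag{7}
$$

This is trivial if $z^\circ$ has no splits, so assume that it has at least one.

**Step 2: a loss that separates $H$ from nonmatching regimes.** Define

$$
S=\bigcup_v\{x:|x_{j(v)}-\tau_v^\circ|\le w\},\qquad D(z)=\mathbb E\big[\mathbf 1_S(X)\,|g_z(X)-g^\circ(X)|^2\big],
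$$

and put $\Gamma=c_0^2\lambda^2w/(4K)$.

If $z\in H$, then $z$ and $z^\circ$ route points identically outside a set of volume $d\eta w$. Where they do so, $|g_z-g^\circ|^2\le T\eta^2$. Since $S$ has volume at most $2dw$,

$$
D(z)\le K(dT\eta w+2dT\eta^2w)\le\Gamma\qquad\text{for }z\in H.\tag{8}
$$

Suppose that $z'$ fails to match $H$ at the node $v$. Then $g_{z'}(\tau_v^\circ-s,u)=g_{z'}(\tau_v^\circ+s,u)$ for $0<s<w$. The two squared distances from this common value to $g^\circ(\tau_v^\circ\pm s,u)$ have sum at least

$$
\tfrac12\big|g^\circ(\tau_v^\circ-s,u)-g^\circ(\tau_v^\circ+s,u)\big|^2 .
$$

Integrate over $u$ and $s$. Lemma A.2 and Jensen's inequality give

$$
D(z')\ge\frac{w(c_0\lambda)^2}{2K}=2\Gamma.\tag{9}
$$

**Step 3: redrawing a few records.** Let $P$ be the law of one record, and put

$$
\phi(Z)=\mathbf 1_S(X)\,\varphi_{g^\circ(X)}(Z)/K .
$$

Then $|\phi|\le1$ and $\mathbb E(\phi\mid X)=0$.

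Independently for each patient with $X_i\in S$, with probability $\kappa$, replace the record by a fresh draw from $(1+\phi)P(\cdot\mid X_i)$. Keep all other records. The covariates are unchanged, and the new records are independent with law

$$
P'=(1+\kappa\phi)P .
$$

Denote the new curves and objective by $\theta_i'$ and $L_n'$. By (A2),

$$
\mathbb E\{L_n'(z)-L_n(z)\}=c_H-\kappa D(z)/K,
$$

where $c_H$ does not depend on $z$.

The differences $\xi_i=\theta_i'-\theta_i$ satisfy Lemma A.1 with $\omega=\kappa\mathbf 1_S$, and $\int\omega\le2dM$. Recall that $B\ell/n\le\varepsilon$. With probability at least $1-n^{-q}$, the difference $L_n'-L_n$ is therefore uniformly within

$$
C(\sqrt{\varepsilon M}+\varepsilon)\le C_2\sqrt{C_1}\,\varepsilon\lambda^{-2}
$$

of its expectation, where $C_2$ does not depend on $C_1$.

On this event, suppose that $z\in H$ is $\varepsilon$-optimal for $L_n$. For every nonmatching $z'$, (8) and (9) give

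$$
L_n'(z)-L_n'(z')\ \ge\ -\varepsilon+\frac{\kappa\Gamma}{K}-2C_2\sqrt{C_1}\,\frac{\varepsilon}{\lambda^2}
\ \ge\ \frac{\varepsilon}{\lambda^2}\left(\frac{c_0^2C_1}{4K^2}-2C_2\sqrt{C_1}-1\right).
$$

Choose $C_1$ so that the last expression is positive. Then every maximizer of $L_n'$ matches $H$. Thus

$$
\Pr(H\text{ is occupied})\le(P')^n(E_H)+n^{-q}.\tag{10}
$$

**Step 4: change of measure.** The likelihood ratio of $(P')^n$ to $P^n$ is

$$
\prod_i\{1+\kappa\phi(Z_i)\}\le\exp\Big\{\sum_i\kappa\phi(Z_i)\Big\}.
$$

Under $(P')^n$, the sum in the exponent has mean $n\kappa^2\mathbb E_P\phi^2$ and variance at most twice this number. Since $\mathbb E_P\phi^2\le2dKw$, both are at most $C/\ell$ by (5). Each summand is bounded by $\ell^{-2}$.

By Bernstein's inequality, the sum is at most a constant except on an event of $(P')^n$-probability $n^{-q}$. Hence

$$
(P')^n(E_H)\le C\,P^n(E_H)+n^{-q}.
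$$

Together with (10), this proves (7).

**Step 5: counting.** A maximizer of $L_n$ exists, because the sample has finitely many routings and the curves are continuous. By (6), we have $\sum_H\mathbf 1_{E_H}\le C\eta^{-2d-T}$ for every sample.

Sum (7) over the blocks meeting $\mathcal Z$. Each remaining block is occupied with probability at most $n^{-q}$. The expected number of occupied blocks is therefore at most

$$
C\eta^{-2d-T}+2\le\Lambda^C.
$$

A block meets at most $C(1+w/\delta)^d$ cells of side $\delta$. The last bound in (5) finishes the proof. ∎

### A.4 Proofs of Lemma 3.2 and Theorem 3.3

*Proof of Lemma 3.2.* On a grid cube, write $I_\delta=I^{(1)}\cdots I^{(p)}$ as a product of univariate interpolation operators. Their norms on bounded functions depend only on $\beta$, and

$$
1-I_\delta=\sum_{j=1}^pI^{(1)}\cdots I^{(j-1)}(1-I^{(j)}).
$$

By (A3) and Taylor's theorem, $|(1-I^{(j)})\Psi|\le C\delta^\beta$. Thus $|\Psi-I_\delta\Psi|\le C\delta^\beta$.

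Since $I_\delta$ reproduces constants, its error on $\Psi_n-\Psi$ is at most $C$ times the oscillation of that function on the cube. For two points $y,y'$ of the cube, $\mathbf 1\{x\le y\}-\mathbf 1\{x\le y'\}$ is a signed sum of $p$ indicators of boxes, each of volume at most $\delta$. On the event of Lemma A.1 for $\xi=\theta$, the oscillation is at most

$$
C\left\{\sqrt{B\ell\delta/n}+B\ell/n+\delta\sqrt{B/n}\right\}\le C\sqrt{B\ell\delta/n},
$$

where we used $\delta\ge B\ell/n$. Summing over the corners gives

$$
|L_n-L_n^\delta|\le C\left\{\delta^\beta+\sqrt{B\ell\delta/n}\right\},
$$

which is at most $\varepsilon(\delta)$ for large $n$. ∎

*Proof of Theorem 3.3.* Work on the event just used. Suppose that a listed cell $Q^*$ contains a maximizer, as is true initially. Then $U(Q^*)\ge\max L_n-\varepsilon(\delta)$, while every listed cell has $U(Q)\le\max L_n+\varepsilon(\delta)$. So $Q^*$ is kept, and one of its subcells contains the maximizer. Step 4 examines every routing of the sample that occurs in a kept cell. The output is therefore exact.

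Every kept cell $Q$ satisfies

$$
\max_QL_n\ge U(Q)-\varepsilon(\delta)\ge U(Q^*)-3\varepsilon(\delta)\ge\max L_n-4\varepsilon(\delta).
$$

Hence at most $N\{4\varepsilon(\delta),\delta\}$ cells are kept. Every level has $\delta\ge B\ell/n$, and thus $\varepsilon(\delta)\ge B\ell/n$. By Theorem 3.1 and the count of all cells,

$$
\mathbb E\,N\{4\varepsilon(\delta),\delta\}\le\Lambda^C\min\left\{\delta^{-1},\ n\delta^{2\beta-1}+B\right\}^d.\tag{11}
$$

Use the first term in the minimum when $\delta\ge n^{-1/(2\beta)}$, and the second otherwise. At every level, (11) is at most $\Lambda^C\{n^{d/(2\beta)}+B^d\}$. There are $O(\ell)$ levels. Each kept cell has at most $2^d$ subcells, and each costs $Cm^{d+T}\ell^p$ to process.

At the last level $n\delta^{2\beta-1}\le n\delta<2B\ell$, so (11) is at most $\Lambda^CB^d$. By the strip bound, each threshold interval contains at most $CB\ell^2$ sample values. Step 4 therefore contributes expected time at most $\Lambda^Cm^{d+T}B^{2d}$. Step 1 costs $CnB\ell^p$. These terms add up to (1).

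On every sample, the running time is bounded by a polynomial in $n$ whose degree depends only on $d$ and $T$. Increasing $q$ beyond that degree makes the contribution of the exceptional event bounded. ∎

### A.5 Proof of Theorem 4.1

**Encoding the formula.** Take a formula with $k$ variables and at most $(2k)^3$ clauses. Let $\mathrm{OPT}$ be the largest number of clauses that can be satisfied together.

Adding dummy variables if needed, divide the variables into $d$ groups of equal size. Each group has $G=2^{\lceil k/d\rceil}$ assignments. Allocate each clause to one triple $J\subset\{1,\dots,d\}$ of groups containing its variables. For $u\in\{1,\dots,G\}^J$, let $W_J(u)$ count the clauses allocated to $J$ that $u$ satisfies.

All bump functions below are $C^\beta$ piecewise polynomials with rational coefficients and values in $[0,1]$. Let $\chi$ be supported in $(1/4,1)$ and equal to one on $[1/2,3/4]$. Let $\psi_1,\dots,\psi_G$ be copies of a fixed bump of height one, rescaled to have supports inside disjoint open subintervals of $[1/2,3/4]$ of length $1/(4G)$.

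With $\Delta=G^{-\beta}(2k)^{-3}$ and a small rational constant $c>0$, put

$$
F(y)=c\prod_{j=1}^d\chi(y_j)+c\Delta\sum_J\sum_uW_J(u)\prod_{j\in J}\psi_{u_j}(y_j)\prod_{j\notin J}\chi(y_j).
$$

Each coordinate $y_j$ lies in the support of at most one bump, and $W_J\ge0$. It follows that

$$
\max F=c(1+\Delta\,\mathrm{OPT}),
$$

and the maximum is attained in $[1/2,3/4]^d$.

Let $\nu^+=(-1)^d\partial_1\cdots\partial_dF$. Each summand of $F$ has at most three rescaled factors, so $|\nu^+|\le cC(1+G^{3-\beta})$. Since $\beta\ge3$, we can choose $c$, depending only on $d$ and $\beta$, so that $|\nu^+|\le1/16$. The same count shows that all derivatives of $\nu^+$ up to order $\beta-3$ are bounded uniformly in $k$.

Fix a $C^\beta$ piecewise polynomial $\nu^-$ with values in $[0,1/2]$. Choose it equal to $1/2$ when $\min_jx_j\le1/8$, and equal to zero when $\min_jx_j\ge1/4$. Set $\nu=\nu^+-\nu^-$, so that $|\nu|\le1/2$.

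**The population.** Let $X$ be uniform. Let $\rho\in\{-1,1\}$ have conditional mean $\nu(X)$. Let $\rho_t',\rho_t''$ be fair signs, independent of each other and of $(X,\rho)$. Define

$$
\theta(a)=\rho\prod_{t=1}^Ta_t+\sum_{t=1}^T(\rho_t'a_t+\rho_t''a_t^2).
$$

Assumption (A1) holds with $\mu(x,a)=\nu(x)\prod_ta_t$ and $e=0$. Assumption (A2) holds with $\varphi_{a^\circ}=\sum_t(2a_t^\circ\rho_t'-\rho_t'')$. Finally,

$$
\Psi(y,a)=\Big\{(-1)^dF(y)-\int_{x\le y}\nu^-\Big\}\prod_ta_t ,
$$

and $|\partial_j^\beta F|\le C$ by the choice of $\Delta$. Thus (A3) holds, with $K$ independent of the formula.

**The optimal value.** The function $L$ is affine in each leaf dose, so we may restrict the doses to $\{0,1\}$. In class (a), the unpenalized value is the sum of $\int_R\nu$ over the leaves $R$ with dose one. In class (b), it is $\int_R\nu$ for the single box $R$ on which all doses equal one. In both cases a nonempty $R$ is cut out by at most $|z|$ constraints.

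Suppose that $R$ has no constraint of the form $x_j>\tau$ for some $j$. Every segment of $R$ in direction $j$ then starts at zero. On at least one eighth of the segment $\nu=-1/2$, and elsewhere $\nu\le1/16$. Hence $\int_R\nu\le0$.

A box with positive integral must therefore use all $d$ splits and be an orthant $\{x>y\}$. A regime has at most one such box. Its integral is at most $\int_{x>y}\nu^+=F(y)$, with equality when all $y_j\ge1/4$. Every orthant is available in both classes. For $\lambda\le\lambda_0=c/d$, we conclude that

$$
\sup L=c(1+\Delta\,\mathrm{OPT})-\lambda d .
$$

**The reduction.** Take $n=G^{2\beta}k^8$, so that $\ell=O(k)$. By (3), with probability tending to one,

$$
|\max L_n-\sup L|\le C\sqrt{\ell/n}=o(\Delta).
$$

The value $\max L_n$ then determines $\mathrm{OPT}$. Given optimal splits, this value can be computed to accuracy $o(\Delta)$ in time $n\,\mathrm{poly}(k)$, by maximizing over the doses as in Section 3.3.

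A record can be simulated in time $\mathrm{poly}(k)$. Set $\rho=\operatorname{sign}\{\nu(X)-\zeta\}$ with $\zeta$ uniform on $[-1,1]$, and draw digits on demand. Evaluating $\nu$ requires one value of $W_J$ for each triple. Since $\nu$ is $CG$-Lipschitz, $O(k)$ digits determine the sign except with probability $n^{-2}$.

Run the assumed algorithm on this sample, stopping it after ten times its expected-time bound. For large $k$, we obtain $\mathrm{OPT}$ with probability at least $0.55$, and repetition with a majority vote reduces the error. The total time is

$$
n^\alpha\,\mathrm{poly}(k)=2^{(2\alpha\beta/d)k}\,\mathrm{poly}(k).\qquad∎
$$

### A.6 Proof of Theorem 5.1

By construction, $\mathcal K(\cdot,u)\in\mathcal V$, and $\mathcal K$ reproduces polynomials of degree at most $r-1$ in each dose. It vanishes when $\|a-u\|_\infty>2/m$. Rescaling gives $|\mathcal K|\le CB$ and, almost everywhere, $|\nabla_a\mathcal K|\le CmB$. The two size bounds in (A1) follow.

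Taking conditional expectations in (2) gives $\mathbb E\{\theta(a)\mid X=x\}=\mu(x,a)+e(x,a)$, where

$$
\mu(x,a)=\frac1{f(x)}\int\mathcal K(a,u)\nu(x,u)\,du .
$$

In case (ii), $e=0$. In case (i),

$$
e(x,a)=\int\mathcal K(a,u)\Big\{\frac{\pi(u\mid x)}{\hat\pi(u\mid x)}-1\Big\}(\mu_0-\hat\mu)(x,u)\,du,
$$

so $|e|\le C\sqrt{m/n}$.

Because $\int\nabla_a\mathcal K(a,u)\,du=0$, we may subtract $\nu(x,a)$ inside the integral for $\nabla_a\mu$. The Lipschitz bound on $\nu$ then gives $|\nabla_a\mu|\le C$. This proves (A1).

For (A2), take

$$
\varphi_{a^\circ}=-|A-a^\circ|^2\,\frac{\{Y-\mu_0(X,A)\}\,\hat\pi(A\mid X)}{\sigma^2(X,A)\,f(A\mid X)} .
$$

This function is bounded and has mean zero given $(X,A)$. Since $\mathcal K$ reproduces quadratics,

$$
\mathbb E\{\varphi_{a^\circ}\theta(a)\mid X\}=-\int\mathcal K(a,u)|u-a^\circ|^2\,du=-|a-a^\circ|^2 .
$$

Assumption (A3) follows from $\int|\mathcal K(a,u)|\,du\le C$ and

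$$
\Psi(y,a)=\int\mathcal K(a,u)\int_{x\le y}\nu(x,u)\,dx\,du .
$$

Under the additional smoothness in the doses, Taylor's theorem, applied one coordinate at a time, gives $|f(x)\mu(x,a)-\nu(x,a)|\le Cm^{-s}$. Thus $|L(z)-V(z)+\lambda|z||\le Cm^{-s}$ for all $z$. The last claim follows from (3) and the exact optimality of $\hat z$, each applied with $q+1$ in place of $q$. ∎
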